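# Optimal worst-case regret rates for multi-armed bandits under a strict cost constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-armed bandit with known sampling costs whose average may at no time exceed a budget. Hulst gave a policy whose average reward converges almost surely to the optimum whenever the means are finite. Under the same assumption we prove a finite-time regret bound for a new policy. For means in $[-1,1]$ and moment conditions of superlinear and at most quadratic growth, we determine which worst-case regrets can be attained simultaneously, up to an absolute constant, for every cost vector and every given horizon. We do this both for a budget that holds on every sample path and for one that holds in expectation. In the first case, the minimax rate of a normalized moment class is attained by a policy that needs no horizon and is also consistent.

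## Introduction

In a multi-armed bandit problem an agent repeatedly samples one of $k$ populations with unknown reward distributions, and tries to earn nearly as much as if they were known. Often samples have a price. The agent then receives a fixed budget in every period, may save what is not spent, and may not borrow. This strict cost constraint limits both the use of an expensive population and the speed at which the agent learns about it.

In 1952 Robbins [1] showed that, without costs, the best average reward can be reached in the long run. In 2012 Burnetas and Kanavetas [2] extended this to a budget that must be met in the limit. In 2023 Hulst [3] treated the strict constraint. The main theorem of [3] states that the Sparse Block Policy is feasible and that its average reward converges almost surely to the optimum whenever the means are finite. It gives no rate.

Rates are known under stronger assumptions. Burnetas, Kanavetas and Katehakis [4, 5] obtain asymptotically optimal logarithmic regret on fixed instances of parametric families. Elumar, Tekin and Yağan [6] obtain instance-dependent logarithmic regret for bounded rewards and random costs. For bounded rewards and a total budget, Badanidiyuru, Kleinberg and Slivkins [7] give worst-case bounds that are tight up to logarithms when the costs are also worst-case.

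The closest dependence on the costs appears in Eldowa et al. [8]. Let population 1 be the cheapest, and let $p_j$ be the largest fraction of periods in which the budget allows population $j$ to be sampled. For bounded rewards their result gives regret $O(\sqrt{\kappa n\log k}+\log k)$ over $n$ periods, with the budget met only in expectation. Here $\kappa=\sum_{j\ge2}p_j$, a quantity that goes back to McMahan and Streeter [9].

Without costs, the minimax regret under a bound on a moment of order $1+\alpha$ was found by Bubeck, Cesa-Bianchi and Lugosi [10] and Wei and Srivastava [11]. Hadiji and Stoltz [12] and Genalti et al. [13] showed that ignorance of the range or of the moment has a price. Genalti and Metelli [14] describe such trade-offs up to logarithmic factors.

We keep the model of [3] and prove the following.

1. With finite means alone, a policy that knows the horizon and never exceeds the budget satisfies an explicit finite-time regret bound (Theorem 1).
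2. Consider the classes given by $|\mu_j|\le1$ and $\mathbb E\Phi(|X_j|)\le1$, where $\Phi(1)\le1$ and $\Phi$ grows superlinearly and at most quadratically. Up to an absolute constant, the best worst-case regrets that can be attained at horizon $n$ on all these classes at once, without ever exceeding the budget, are
$$\sum_{j\ge2}b_j+n\max_{j\ge2}p_j\min\{1,b_j/\Phi(b_j)\},$$
where the vector $b$ is chosen independently of $\Phi$ (Theorem 2).
3. If the budget must hold at every time only in expectation, the answer is the linear interpolation of the pathwise answers at the two costs adjacent to the budget (Theorem 3).
4. A restarted version of the policy needs no horizon, never exceeds the budget, and is consistent for all distributions with finite means. It attains the pathwise minimax rate of a given class with $\Phi(1)=1$ at every horizon (Theorems 4 and 5, Corollary 1).

For example, take second moments bounded by one, a single affordable population, and $p_2=\dots=p_k=p>0$. For $n\ge(k-1)/p$, the minimax regret has order $\sqrt{p(k-1)n}$ under the pathwise constraint and $p\sqrt{(k-1)n}$ under the constraint in expectation. All our optimality statements concern the worst case over a class, so they do not replace the fixed-instance results of [4, 5, 6].

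Several tools are borrowed. Sampling in blocks comes from [3, 4]. Allocation by a logarithmic barrier is a form of the inverse gap weighting of Abe and Long [15]; see [16, 17]. Truncation and the combination of independent sample means are used in [10], and a barrier is combined with clipping in [18]. Lower bounds from rare large rewards appear in [10, 12, 13, 14]. The steps we believe to be new are the barrier weights and their logarithm-free analysis (Lemma 4), the extraction of one vector $b$ from an arbitrary feasible policy (Lemma 6), and Theorem 3.

Chapter 1 describes the model and Chapter 2 constructs the policy. Chapter 3 bounds its regret, Chapter 4 proves optimality and Chapter 5 proves consistency. Chapter 6 computes explicit rates.

## 1 Multi-armed bandit with sampling costs

### 1.1 Model description

There are $k\ge2$ populations with known real costs $c_1\le\dots\le c_k$. The budget per period is $C_0\ge c_1$. One population is sampled in each period. Population $j$ yields i.i.d. outcomes with unknown distribution $f_j$, and $X_j$ denotes a generic outcome.

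**Assumption 1** *The populations are independent and $\mathbb E|X_j|<\infty$ for all $j$.*

Let $F$ be the set of such instances $f=(f_1,\dots,f_k)$. Put $\mu_j=\mathbb EX_j$ and $\|\mu\|=\max_j|\mu_j|$. Throughout, $K$ denotes an absolute constant whose value may change from line to line.

### 1.2 Complete information

The optimal average reward is
$$z^*=\max_{x\in P}\mu\cdot x,\qquad P=\Big\{x\in[0,1]^k:\ \sum_jx_j=1,\ \sum_jc_jx_j\le C_0\Big\}.\tag{1}$$
The cost constraint can be written as
$$\sum_{j\ge2}(c_j-c_1)x_j\le C_0-c_1.\tag{2}$$
Hence moving mass to population 1 never leads out of $P$. The largest value of $x_j$ on $P$ is
$$p_j=\begin{cases}1&\text{if }c_j\le C_0,\\ (C_0-c_1)/(c_j-c_1)&\text{otherwise,}\end{cases}$$
and it is attained by mixing populations $j$ and 1. Treating the populations with $c_j\le C_0$ and $c_j>C_0$ separately gives
$$\sum_{j\ge2:\,p_j>0}\frac{x_j}{p_j}\le2\qquad\text{for all }x\in P.\tag{3}$$

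### 1.3 Adaptive policy

A policy $\pi$ chooses the next population from the observed history, possibly at random. Let $T_j(n)$ be the number of samples from population $j$ in the first $n$ periods, and let $S_n$ and $C_n$ be the total reward and cost.

**Definition 1 (Strict feasibility)** *A policy is* pathwise feasible *if $C_n\le nC_0$ a.s. for all $n$ and $f\in F$. It is* feasible in expectation *if $\mathbb EC_n\le nC_0$ for all $n$ and $f\in F$.*

The first notion is that of [4] and says that $T(n)/n\in P$. It implies the second, which is Definition 7 of [3] and says that $\mathbb ET(n)/n\in P$.

**Definition 2 (Consistency)** *A policy is consistent if it is feasible in expectation and $S_n/n\to z^*$ a.s. for every $f\in F$.*

**Definition 3 (Regret)** *Put $\rho_n=\sum_jT_j(n)(z^*-\mu_j)$. The regret is $R_n^\pi(f)=nz^*-\mathbb ES_n=\mathbb E\rho_n$.*

### 1.4 Moment classes

We measure the tails of $f$ by
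$$\tau_f(h)=\max_j\mathbb E\min\{|X_j|,X_j^2/h\}\quad(h>0),\qquad\tau_f(0)=\|\mu\|.$$
Under Assumption 1, $\tau_f$ is nonincreasing on $(0,\infty)$ and tends to zero.

**Definition 4 (Moment class)** *A moment function is a map $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and $0<\Phi(1)\le1$, such that $\Phi(x)/x$ is nondecreasing and unbounded and $\Phi(x)/x^2$ is nonincreasing. We put*
$$F_\Phi=\{f\in F:\ \|\mu\|\le1,\ \mathbb E\Phi(|X_j|)\le1\text{ for all }j\},\qquad R_n^\pi(\Phi)=\sup_{f\in F_\Phi}R_n^\pi(f).$$

The standard examples are $\Phi(x)=x^{1+\alpha}/u$ with $0<\alpha\le1$ and $u\ge1$.

**Lemma 1** *If $f\in F_\Phi$, then $\tau_f(h)\le h/\Phi(h)$ for $h>0$. Every $f\in F$ with $\|\mu\|\le1$ lies in some $F_\Phi$.*

*Proof.* The two monotonicity conditions, used for $x\le h$ and $x>h$, give $\min\{x,x^2/h\}\le\Phi(x)h/\Phi(h)$. This proves the first claim. For the second, choose $h_m\ge2^m$ with $\tau_f(h_m)\le2^{-m}$, and take $\Phi(x)=\sum_{m\ge1}\min\{x,x^2/h_m\}$. ∎

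**Definition 5 (Level vector)** *A level vector is $b=(b_2,\dots,b_k)$ with $b_j\in\{0\}\cup[1,\infty)$, and with $b_j=0$ whenever $p_j=0$. We write $|b|=\sum_{j\ge2}b_j$.*

Put $\beta_\Phi(h)=\min\{1,h/\Phi(h)\}$ for $h>0$ and $\beta_\Phi(0)=1$. This function is nonincreasing, and $\beta_\Phi(1)=1$. The regret will be described by
$$G_\Phi(b,n)=|b|+n\max_{j\ge2}p_j\beta_\Phi(b_j).\tag{4}$$

## 2 Strict cost constraint

The policy has three parameters: a horizon $n$, a level vector $b$, and a bound $M\in[1,\infty]$ on the means. The choice $M=\infty$ requires no knowledge of $f$.

If $b=0$, the policy always samples population 1. Otherwise it uses the populations in $J=\{1\}\cup\{j\ge2:b_j>0\}$, and we put $b_1=\max_{j\ge2}b_j$. Note that $|J|\le2|b|$.

### 2.1 Estimates

Each outcome of population $j\in J$ is clipped, that is, replaced by the nearest point of $[-b_j,b_j]$. The clipped outcomes are divided into consecutive groups of sizes $2,4,8,\dots$, so group $i$ is complete after $2^{i+1}-2$ samples.

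Split group $i$ into two equal halves, and let $W_{j,i}$ be the larger of their two sample means. Put $W_{j,0}=0$. When exactly $i$ groups are complete, the estimate of $\mu_j$ is the point of $[-M,M]$ nearest to $W_{j,i}$. Taking the larger mean makes a serious underestimate unlikely, since both halves must then be too low.

### 2.2 Barrier program

Sampling takes place in blocks $t=1,\dots,n$. Let $\hat\mu_{t,j}$ be the estimates at the start of block $t$, and let $P_J$ be the set of $x\in P$ supported on $J$. Define
$$x_t=\operatorname*{argmax}_{x\in P_J}\sum_{j\in J}\big(\hat\mu_{t,j}x_j+w_{t,j}\log x_j\big),\qquad w_{t,j}=\frac{b_j}{\sqrt{tn}}.\tag{5}$$
The set $P_J$ contains a point that is positive on $J$, and the objective is strictly concave. So $x_t$ is unique and positive on $J$. The weights are large in early blocks, yet $\sum_{t\le n}w_{t,j}\le2b_j$.

### 2.3 Barrier Block Policy

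Let $Y_j(t)=\sum_{s\le t}x_{s,j}$. The *Barrier Block Policy* $\mathrm{BBP}(n,b,M)$ proceeds as follows.

- It first builds a reserve by sampling population 1 exactly $|J|$ times. These outcomes are not used for estimation.
- In block $t$ it samples each $j\in J$ exactly $\lfloor Y_j(t)\rfloor-\lfloor Y_j(t-1)\rfloor$ times, in any fixed order. A block may be empty.

Since $\sum_jY_j(n)=n$, the reserve and the $n$ blocks contain at least $n$ periods. The policy follows this schedule for $n$ periods and samples population 1 afterwards. In the analysis we let all $n$ blocks run, which does not change the first $n$ periods.

## 3 Regret of BBP

**Theorem 1** *$\mathrm{BBP}(n,b,M)$ is pathwise feasible. For every $f\in F$ with $\|\mu\|\le M$,*
$$\mathbb E\max_{m\le n}\rho_m\le K\Big[(1+\|\mu\|)|b|+n\max_{j\ge2}p_j\min\{M,\tau_f(b_j)\}\Big].$$

We first pass from periods to blocks, and then bound two effects of the estimation errors. In Sections 3.1–3.3 we assume $b\ne0$.

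### 3.1 Feasibility

**Lemma 2** *BBP is pathwise feasible, and*
$$\max_{m\le n}\rho_m\le8\|\mu\||b|+\sum_{t=1}^n(z^*-\mu\cdot x_t).$$

*Proof.* Each term of the sum is nonnegative, because $x_t\in P$. Also $|z^*-\mu_j|\le2\|\mu\|$. So both claims hold for the periods of the reserve.

Let period $m\le n$ lie in block $t$, and let $T'_j$ count the samples of population $j$ up to period $m$, excluding the reserve. Then $T'_j\le Y_j(t)$ and
$$\sum_jT'_j\ge1+\sum_{j\in J}\lfloor Y_j(t-1)\rfloor\ge t-|J|.$$
Hence $m\ge t$, and Eq. 2 gives
$$C_m\le mc_1+\sum_{j\ge2}(c_j-c_1)Y_j(t)\le mc_1+t(C_0-c_1)\le mC_0.$$
Sampling population 1 after period $n$ preserves feasibility.

The same inequalities give $\sum_j|T_j(m)-Y_j(t)|\le2|J|\le4|b|$. Therefore $\rho_m$ exceeds $\sum_jY_j(t)(z^*-\mu_j)=\sum_{s\le t}(z^*-\mu\cdot x_s)$ by at most $8\|\mu\||b|$. ∎

### 3.2 Errors on the sampled populations

In this section and the next we fix $j\in J$ and drop it from the notation, so that $b$, $x_t$ and $w_t$ are numbers. Let $\nu$ and $v$ be the mean and second moment of a clipped outcome. We regard all outcomes as drawn in advance, so that every $W_i$ is defined.

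Let $i(t)$ be the number of groups completed before block $t$. If $i(t)\le i$, then $Y(t-1)<2^{i+2}-2$. Consequently
$$\sum_{t:\,i(t)\le i}x_t\le2^{i+2}.\tag{6}$$

Put $\eta_i=|W_i-\nu|$ and $\xi_i=(\nu-W_i)^+$. For all $i\ge0$,
$$\mathbb E\eta_i^2\le4v/2^i,\qquad\mathbb E\xi_i^3\le12\,(v/2^i)^{3/2}.\tag{7}$$
For $i=0$ this follows from $\nu^2\le v$. For $i\ge1$ the mean of each half has variance at most $\sigma^2=2v/2^i$, which gives the first bound. Chebyshev's inequality and the independence of the halves give $\mathbb P(\xi_i>y)\le\min\{1,\sigma^4/y^4\}$. Integration yields $\mathbb E\xi_i^3\le4\sigma^3$.

**Lemma 3** *Let $V=\sum_{t\le n}x_t\eta_{i(t)}$ and $\bar Y=\mathbb EY(n)$. Then $\mathbb EV\le K\sqrt{v\bar Y}$ and $\mathbb EV^2\le Kvn$.*

*Proof.* For $i\ge1$ let $E_i=\{Y(n)\ge2^{i+1}-2\}$. The outcomes of group $i$ influence the policy only after $Y$ has reached $2^{i+1}-2$. Thus $E_i$ is determined by the other outcomes and is independent of $\eta_i$. By Markov's inequality, $\mathbb P(E_i)\le\min\{1,\bar Y/2^i\}$.

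Eq. 6 gives
$$V\le\min\{Y(n),4\}\sqrt v+\sum_{i\ge1}2^{i+2}\eta_i\mathbb 1_{E_i}.$$
Taking expectations and summing two geometric series,
$$\mathbb EV\le2\sqrt{v\bar Y}+8\sqrt v\sum_{i\ge1}\min\{2^{i/2},\bar Y2^{-i/2}\}\le K\sqrt{v\bar Y}.$$
Since $Y(n)\le n$, we also have $V\le\sum_{i\ge0:\,2^i\le n}2^{i+2}\eta_i$. Minkowski's inequality and Eq. 7 give the second claim. ∎

### 3.3 Underestimated populations

An underestimated population may be sampled slowly, so that its error persists. The next lemma shows that the barrier term compensates for this.

**Lemma 4** *Let $U=\big(\sum_{t\le n}(\xi_{i(t)}-w_t/x_t)\big)^+$. Then $\mathbb EU\le Knv/b$.*

*Proof.* If $v=0$, then $U=0$ a.s. Otherwise put $s=b^2/v\ge1$ and $Q=\sum_{t\le n}w_t/x_t$.

The blocks with $i(t)\le i$ form an initial segment $1,\dots,\theta_i$, on which $w_t\ge b/\sqrt{\theta_in}$. By the Cauchy–Schwarz inequality and Eq. 6,
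$$\theta_i^2\le\Big(\sum_{t\le\theta_i}x_t\Big)\Big(\sum_{t\le\theta_i}\frac1{x_t}\Big)\le2^{i+2}\,\frac{Q\sqrt{\theta_in}}{b}.$$
So $\theta_i\le(2^{i+2}Q\sqrt n/b)^{2/3}$. We use this bound when $2^i\le s$, and the bound $\theta_i\le n$ otherwise:
$$\sum_{t\le n}\xi_{i(t)}\le AQ^{2/3}+n\sum_{2^i>s}\xi_i,\qquad A=\Big(\frac{4\sqrt n}{b}\Big)^{2/3}\sum_{2^i\le s}2^{2i/3}\xi_i.$$
Distinguishing $Q\ge A^3$ from $Q<A^3$ shows that $AQ^{2/3}-Q\le A^3$. Hence
$$U\le A^3+n\sum_{2^i>s}\xi_i.$$
By Minkowski's inequality and Eq. 7,
$$\mathbb EA^3\le K\frac{n}{b^2}v^{3/2}\Big(\sum_{2^i\le s}2^{i/6}\Big)^3\le K\frac n{b^2}v^{3/2}s^{1/2}=\frac{Knv}b.$$
Finally, $n\sum_{2^i>s}\mathbb E\xi_i\le Kn\sqrt{v/s}=Knv/b$. ∎

### 3.4 Proof of Theorem 1

We restore the index $j$. Put $a_j=\min\{M,\tau_f(b_j)\}$ and $\Lambda=\max_{j\ge2}p_ja_j$.

Take an optimal $x^*$ in Eq. 1, and move its mass outside $J$ to population 1, where $J=\{1\}$ if $b=0$. This gives a point $y\in P_J$. For $j\notin J$ we have $a_j=\|\mu\|$, so Eq. 3 gives
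$$z^*-\mu\cdot y\le2\|\mu\|\sum_{j\notin J}x_j^*\le4\Lambda.\tag{8}$$
This proves the theorem for $b=0$. Assume now that $b\ne0$.

The first-order condition for Eq. 5 is
$$\sum_{j\in J}(y_j-x_{t,j})\big(\hat\mu_{t,j}+w_{t,j}/x_{t,j}\big)\le0.$$
With $e_{t,j}=\hat\mu_{t,j}-\mu_j$, it reads
$$\mu\cdot(y-x_t)\le\sum_{j\in J}w_{t,j}+\sum_{j\in J}D_{t,j},\qquad D_{t,j}=(x_{t,j}-y_j)e_{t,j}-y_j\frac{w_{t,j}}{x_{t,j}}.$$
All the weights together sum to at most $4|b|$. Lemma 2 therefore gives
$$\max_{m\le n}\rho_m\le(4+8\|\mu\|)|b|+n(z^*-\mu\cdot y)+\sum_{j\in J}\sum_{t\le n}D_{t,j},\tag{9}$$
and we have
$$\sum_tD_{t,j}\le\sum_tx_{t,j}|e_{t,j}|+y_j\sum_t\Big(-e_{t,j}-\frac{w_{t,j}}{x_{t,j}}\Big).\tag{10}$$

Let $\delta_j=|\mu_j-\nu_j|$. Since $\mu_j\in[-M,M]$, projecting onto this interval increases neither the absolute error nor the amount of underestimation. Thus
$$\sum_tx_{t,j}|e_{t,j}|\le\delta_jY_j(n)+V_j,\qquad\sum_t\Big(-e_{t,j}-\frac{w_{t,j}}{x_{t,j}}\Big)\le n\delta_j+U_j.\tag{11}$$
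Moreover,
$$\delta_j+\frac{v_j}{b_j}\le\mathbb E\Big[(|X_j|-b_j)^++\min\Big\{\frac{X_j^2}{b_j},b_j\Big\}\Big]\le\tau_f(b_j).$$
We apply Lemmas 3 and 4 with $\sqrt{v_j\bar Y_j}\le b_j+\bar Y_jv_j/b_j$. If $M<\tau_f(b_j)$, we use $|e_{t,j}|\le2M$ instead. In both cases,
$$\mathbb E\sum_tx_{t,j}|e_{t,j}|\le K(b_j+a_j\bar Y_j),\qquad\mathbb E\sum_tD_{t,j}\le K\big(b_j+a_j(\bar Y_j+ny_j)\big).\tag{12}$$

For $j\in J\setminus\{1\}$ we have $a_j\le\Lambda/p_j$. Both $\bar Y/n$ and $y$ lie in $P$. By Eq. 3, these populations contribute at most $K(|b|+n\Lambda)$ to the expectation of Eq. 9.

Population 1 remains. Let $\bar p=\max\{p_j:j\in J\setminus\{1\}\}$. Since $b_1$ is the largest level, $\bar pa_1\le\Lambda$.

- If $\bar p\ge1/4$, then $a_1\le4\Lambda$, and Eq. 12 bounds the contribution by $K(|b|+n\Lambda)$.
- If $\bar p<1/4$, then Eq. 3 gives $x_1\ge1-2\bar p\ge1/2$ on $P_J$. Hence $D_{t,1}\le2\bar p|e_{t,1}|\le4\bar p\,x_{t,1}|e_{t,1}|$. The first part of Eq. 12 bounds the contribution by $K\bar p(b_1+a_1n)\le K(|b|+n\Lambda)$.

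Together with Eqs. 8 and 9, this proves the theorem. ∎

## 4 Optimality of BBP

### 4.1 Hidden jumps

Fix $n$ and a policy $\pi$ that is feasible in expectation. Write $T_j=T_j(n)$ and $r_\Phi=R_n^\pi(\Phi)$. Let $r_0$ be the supremum of the regret over the instances in which every population pays a constant in $[-1,1]$. These instances belong to every $F_\Phi$, so $0\le r_0\le r_\Phi\le2n$.

If $p_2>0$, then $r_0>0$. To see this, let population 2 pay either always $1$ or always $-1$, and let the others pay $0$. The probability that population 2 is sampled by period $n$ is the same in both instances. If it is zero, the first instance has positive regret, and otherwise the second does.

We use the following construction. Suppose that for each $j$ in a set $I\subset\{2,\dots,k\}$ we are given $h_j\ge1$ and a moment function $\Phi_j$. Put
$$\Delta_j=\beta_{\Phi_j}(h_j)/4,\qquad q_j=2\Delta_j/h_j.$$
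Let $f^0$ be an instance with constant outcomes in $[-1,1]$, in which each $j\in I$ pays $-\Delta_j$. For $j\in I$, obtain $f^j$ from $f^0$ by letting population $j$ pay $h_j$ with probability $q_j$, and $-\Delta_j$ otherwise. Call its new mean $\mu'_j$, and write $\mathbb E^0$ and $\mathbb E^j$ for the corresponding expectations.

**Lemma 5** *We have $f^j\in F_{\Phi_j}$ and $\mu_j'\ge\Delta_j$. If $T_i\le L$ a.s. under both $f^0$ and $f^j$, then*
$$|\mathbb E^jT_i-\mathbb E^0T_i|\le Lq_j\mathbb E^0T_j.$$

*Proof.* The new mean is $\mu'_j=(1+q_j)\Delta_j\in[\Delta_j,1]$. Also
$$\mathbb E^j\Phi_j(|X_j|)\le\Phi_j(\Delta_j)+q_j\Phi_j(h_j)\le\tfrac14+\tfrac12.$$
Run $\pi$ on both instances with the same internal randomness. The two runs agree until population $j$ pays $h_j$. Given the run on $f^0$, which takes $T_j$ samples from that population, this has probability at most $q_jT_j$. ∎

**Lemma 6** *Let $\sigma_j=p_j$ for all $j$ or, if $\pi$ is pathwise feasible, $\sigma_j=1$ for all $j$. In either case there is a level vector $b$ with*
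$$\sum_{j\ge2}\sigma_jb_j\le8r_0,\qquad np_j\beta_\Phi(b_j)\le16r_\Phi\quad\text{for all }j\ge2\text{ and all }\Phi.$$

*Proof.* For $j\ge2$ define
$$H_j=\{h\ge1:\ np_j\beta_\Phi(h)>16r_\Phi\text{ for some }\Phi\},\qquad I=\{j:H_j\ne\emptyset\}.$$
For $j\in I$ we have $p_j>0$, and $T_j\le np_j/\sigma_j$ a.s. Choose any $h_j\in H_j$, together with a function $\Phi_j$ that witnesses this. Then $np_j\Delta_j>4r_{\Phi_j}$.

In $f^0$, let every population outside $I$ pay $0$. Then $z^*=0$, so
$$\sum_{j\in I}\Delta_j\mathbb E^0T_j\le r_0.\tag{13}$$
Under $f^j$ the optimal value is at least $p_j\mu'_j$, and the expected total reward is at most $\mu'_j\mathbb E^jT_j$. Feasibility gives $\mathbb E^jT_j\le np_j$. By Lemma 5 and Eq. 13,
$$r_{\Phi_j}\ge\Delta_j(np_j-\mathbb E^jT_j)\ge np_j\Delta_j\Big(1-\frac{q_j\mathbb E^0T_j}{\sigma_j}\Big)-r_0.$$
Since $r_{\Phi_j}+r_0<np_j\Delta_j/2$, it follows that $q_j\mathbb E^0T_j>\sigma_j/2$. Equivalently, $\Delta_j\mathbb E^0T_j>\sigma_jh_j/4$. Eq. 13 now gives $\sum_{j\in I}\sigma_jh_j\le4r_0$.

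The $h_j$ were chosen independently of each other, so $\sum_{j\in I}\sigma_j\sup H_j\le4r_0$. Put $b_j=2\sup H_j$ for $j\in I$, and $b_j=0$ otherwise. The first claim follows. The second holds for $j\in I$ because $b_j\notin H_j$. It holds for $j\notin I$ because $1\notin H_j$ and $\beta_\Phi(0)=\beta_\Phi(1)$. ∎

### 4.2 Pathwise feasibility

**Theorem 2** *Fix the costs, the budget and the horizon $n$.*

*(a) For every level vector $b$, the pathwise feasible policy $\mathrm{BBP}(n,b,1)$ satisfies $R_n(\Phi)\le KG_\Phi(b,n)$ for all moment functions $\Phi$.*

*(b) For every pathwise feasible policy $\pi$ there is one level vector $b$ such that $G_\Phi(b,n)\le24R_n^\pi(\Phi)$ for all moment functions $\Phi$.*

*Proof.* Part (a) is Theorem 1 with $M=1$, combined with Lemma 1. Part (b) is Lemma 6 with $\sigma_j=1$, combined with $r_0\le r_\Phi$. ∎

Thus, at a given horizon, every pathwise feasible policy is matched by one Barrier Block Policy on all moment classes at once, up to an absolute constant.

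### 4.3 Feasibility in expectation

Assume $C_0<c_k$, since otherwise every policy is pathwise feasible. Let $d=\max\{j:c_j\le C_0\}$, and write
$$C_0=(1-\omega)c_d+\omega c_{d+1}.$$
Let $G^{(l)}_\Phi$ denote Eq. 4 with the budget $C_0$ replaced by $c_l$. For level vectors $b'$ and $b''$ belonging to the budgets $c_d$ and $c_{d+1}$, put
$$\bar G_\Phi(b',b'',n)=(1-\omega)G^{(d)}_\Phi(b',n)+\omega G_\Phi^{(d+1)}(b'',n).$$

**Theorem 3** *Fix the costs, a budget $C_0\in[c_1,c_k)$ and the horizon $n$.*

*(a) For all $b',b''$ there is a policy, feasible in expectation, with $R_n(\Phi)\le K\bar G_\Phi(b',b'',n)$ for all moment functions $\Phi$.*

*(b) For every policy $\pi$ that is feasible in expectation there are $b',b''$ with $\bar G_\Phi(b',b'',n)\le96R_n^\pi(\Phi)$ for all moment functions $\Phi$.*

*Proof of (a).* Toss one coin at the start. With probability $1-\omega$ run $\mathrm{BBP}(n,b',1)$ with budget $c_d$. Otherwise run $\mathrm{BBP}(n,b'',1)$ with budget $c_{d+1}$. This policy is feasible in expectation.

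Write $z^*(C)$ for the value of Eq. 1 with budget $C$. An optimal vertex of $P$ is either a single population $i\le d$, or a mixture of populations $i\le d<j$ that exhausts the budget. For every $C\in[c_d,c_{d+1}]$, the same population or pair gives a feasible solution whose value is affine in $C$. Hence
$$z^*(C_0)\le(1-\omega)z^*(c_d)+\omega z^*(c_{d+1}).$$
The regret is therefore at most the weighted mean of the two regrets, and Theorem 2(a) applies.

*Proof of (b).* We have $1-\omega\le1=p_d$ and $\omega\le p_{d+1}$. So it suffices to find, for each $l\in\{d,d+1\}$, a level vector $b$ for the budget $c_l$ with
$$p_lG_\Phi^{(l)}(b,n)\le48r_\Phi\quad\text{for all }\Phi.\tag{14}$$
Here $p_j$ always refers to the budget $C_0$. For the budget $c_l$, the corresponding numbers are $1$ for $j\le l$, and $g_j=(c_l-c_1)/(c_j-c_1)$ for $j>l$.

*Populations $2\le j\le l$.* Take $b_j$ from Lemma 6 with $\sigma_j=p_j$. Since $p_j\ge p_l$,
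$$p_l\sum_{2\le j\le l}b_j\le8r_0,\qquad np_l\beta_\Phi(b_j)\le16r_\Phi.\tag{15}$$

*Populations $j>l$.* Define
$$H_j=\{h\ge1:\ np_lg_j\beta_\Phi(h)>32r_\Phi\text{ for some }\Phi\},\qquad I=\{j>l:H_j\neq\emptyset\}.$$
Suppose that $I\ne\emptyset$. Then $p_l>0$ and $c_l>c_1$, so $l\ge2$ and $r_0>0$. Also $np_l>32r_0$, so $\lambda=4r_0/(np_l)$ lies in $(0,1)$.

Choose any $h_j\in H_j$ with witnesses $\Phi_j$. In $f^0$, let population $l$ pay $\lambda$, and let the other populations outside $I$ pay $0$. The optimal value is at least $p_l\lambda$, so
$$\lambda(np_l-\mathbb E^0T_l)+\sum_{j\in I}\Delta_j\mathbb E^0T_j\le r_0.$$
Both terms are nonnegative. Hence Eq. 13 holds again, and $\mathbb E^0T_l\ge3np_l/4$.

Under $f^j$, budget spent on population $l$ is lost to population $j$. Indeed, since $c_j>C_0$, Eq. 2 gives $np_j-\mathbb E^jT_j\ge g_j\mathbb E^jT_l$. Therefore
$$r_{\Phi_j}\ge\mu'_j(np_j-\mathbb E^jT_j)-\lambda\mathbb E^jT_l\ge(g_j\Delta_j-\lambda)\mathbb E^jT_l.$$
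By the choice of $h_j$, we have $np_l(g_j\Delta_j-\lambda)>8r_{\Phi_j}-4r_0\ge4r_{\Phi_j}$. So $\mathbb E^jT_l\le np_l/4$.

Lemma 5 with $i=l$ and $L=n$ now gives $q_j\mathbb E^0T_j\ge p_l/2$, that is, $\Delta_j\mathbb E^0T_j\ge p_lh_j/4$. By Eq. 13, $p_l\sum_{j\in I}h_j\le4r_0$.

Put $b_j=2\sup H_j$ for $j\in I$, and $b_j=0$ for the other $j>l$. As in Lemma 6, and also when $I$ is empty,
$$p_l\sum_{j>l}b_j\le8r_0,\qquad np_lg_j\beta_\Phi(b_j)\le32r_\Phi\quad(j>l).$$
Together with Eq. 15, this proves Eq. 14. ∎

The policy in part (a) may overspend on some sample paths, and we do not claim that it is consistent.

## 5 Consistency of BBP

We return to pathwise feasibility and remove the horizon. The *restarted BBP* uses epochs $i=0,1,2,\dots$ of length $N_i=4^i$. In epoch $i$ it discards all earlier outcomes and runs $\mathrm{BBP}(N_i,b^{(i)},\infty)$.

### 5.1 Convergence to optimum

**Theorem 4** *Suppose that $|b^{(i)}|/N_i\to0$. Suppose also that $b_j^{(i+1)}\ge\sqrt2\,b_j^{(i)}>0$ for all large $i$ and every $j\ge2$ with $p_j>0$. Then the restarted BBP is pathwise feasible and consistent.*

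*Proof.* Each epoch stays within its own budget at all times, so the policy is pathwise feasible and $\rho_n\ge0$. If $p_2=0$, then $P$ is a single point and $\rho_n=0$. Assume $p_2>0$ and fix $f\in F$.

Giving each epoch its own independent supply of outcomes does not change the law of the process. Let $\bar\rho_i$ be the maximum of $\rho_m$, $m\le N_i$, computed within epoch $i$. For large $i$ the set $J$ contains every $j$ with $p_j>0$, so $y=x^*$ in Section 3.4. Eqs. 9–11 give
$$\frac{\bar\rho_i}{N_i}\le(4+8\|\mu\|)\frac{|b^{(i)}|}{N_i}+\sum_{j\in J}\Big(2\delta_j^{(i)}+\frac{V_j^{(i)}}{N_i}+\frac{U_j^{(i)}}{N_i}\Big).$$
The first term tends to zero. So does $\delta_j^{(i)}$, by dominated convergence.

The sums below run over all sufficiently large $i$. The levels, including $b_1^{(i)}$, grow at least geometrically. Splitting the sum at $b_j^{(i)}=|X_j|$ therefore gives
$$\sum_i\frac{v_j^{(i)}}{b_j^{(i)}}=\mathbb E\sum_i\min\Big\{\frac{X_j^2}{b_j^{(i)}},b_j^{(i)}\Big\}\le K\,\mathbb E|X_j|<\infty.$$
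Since $b_j^{(i)}\le N_i$ for large $i$, Lemmas 3 and 4 imply
$$\sum_i\mathbb E\big[(V_j^{(i)}/N_i)^2\big]<\infty,\qquad\sum_i\mathbb E\big[U_j^{(i)}/N_i\big]<\infty.$$
Both ratios thus tend to zero a.s., and so does $\bar\rho_i/N_i$.

If period $n$ lies in epoch $i$, then $N_i\le4n$ and $\rho_n\le\sum_{l\le i}\bar\rho_l$. Hence $\rho_n/n\to0$ a.s.

In all cases, the strong law of large numbers for each population and the bound $T_j(n)\le n$ give $S_n-\sum_j\mu_jT_j(n)=o(n)$ a.s. Therefore $S_n/n\to z^*$ a.s. ∎

For instance, one may take $b_j^{(i)}=2^i$ whenever $p_j>0$.

### 5.2 Unknown horizon

**Theorem 5** *Let $\mathcal A$ be a nonempty set of moment functions. For each $\Phi\in\mathcal A$ let $r_\Phi(n)>0$ be given, such that $r_\Phi(n)/\sqrt n$ is nondecreasing and $r_\Phi(n)/n$ is nonincreasing with limit zero. Suppose that for each $n$ some pathwise feasible policy, which may depend on $n$, has $R_n(\Phi)\le r_\Phi(n)$ for all $\Phi\in\mathcal A$.*

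*Then one restarted BBP is pathwise feasible, is consistent on all of $F$, and satisfies*
$$R_n(\Phi)\le\frac{K}{\Phi(1)}\,r_\Phi(n)\qquad\text{for all }n\text{ and all }\Phi\in\mathcal A.$$

*Proof.* Theorem 2(b) gives level vectors $u^{(i)}$ with $G_\Phi(u^{(i)},N_i)\le24r_\Phi(N_i)$ for all $\Phi\in\mathcal A$. Put
$$b^{(i)}=\sum_{l\le i}2^{(i-l)/2}u^{(l)}.$$
These are level vectors with $b^{(i)}\ge u^{(i)}$ and $b^{(i+1)}\ge\sqrt2\,b^{(i)}$. Since $r_\Phi(N_l)\le2^{l-i}r_\Phi(N_i)$ for $l\le i$, we have $|b^{(i)}|\le Kr_\Phi(N_i)=o(N_i)$. As $\beta_\Phi$ is nonincreasing, $G_\Phi(b^{(i)},N_i)\le Kr_\Phi(N_i)$.

If $p_j>0$ and $u_j^{(i)}=0$, then $N_ip_j\le24r_\Phi(N_i)$, which fails for large $i$. So Theorem 4 applies.

For $h\ge1$ we have $h/\Phi(h)\le\beta_\Phi(h)/\Phi(1)$. By Theorem 1 and Lemma 1, $\mathbb E\bar\rho_l\le Kr_\Phi(N_l)/\Phi(1)$ on $F_\Phi$. If period $n$ lies in epoch $i$, then
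$$\sum_{l\le i}r_\Phi(N_l)\le2r_\Phi(N_i)\le8r_\Phi(n),$$
which completes the proof. ∎

## 6 Growth of regret

Assume $p_2>0$, since otherwise only population 1 can be sampled. Define $\Gamma_\Phi(n)=\inf_bG_\Phi(b,n)$.

Let $h_\Phi(y)$ be the least $h\ge1$ with $h/\Phi(h)\le y$. It exists because Definition 4 makes $\Phi$ continuous and superlinear. Bounding the maximum in Eq. 4 by $\varepsilon$ and choosing each level as small as possible gives
$$\Gamma_\Phi(n)=\inf_{\varepsilon>0}\Big\{n\varepsilon+\sum_{j\ge2:\,p_j>\varepsilon}h_\Phi(\varepsilon/p_j)\Big\}.\tag{16}$$

### 6.1 Minimax regret

**Corollary 1** *For every moment function $\Phi$ and every $n$,*
$$\frac{\Gamma_\Phi(n)}{24}\le\inf_{\pi\text{ pathwise feasible}}R_n^\pi(\Phi)\le K\Gamma_\Phi(n).$$
*If $\Phi(1)=1$, one pathwise feasible policy that is consistent on all of $F$ attains the upper bound for all $n$.*

*If $C_0<c_k$, the minimax regret among policies feasible in expectation is within absolute constants of $(1-\omega)\Gamma_\Phi^{(d)}(n)+\omega\Gamma_\Phi^{(d+1)}(n)$, where $\Gamma_\Phi^{(l)}=\inf_bG_\Phi^{(l)}$.*

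*Proof.* The two minimax statements follow from Theorems 2 and 3. For the remaining one we apply Theorem 5 with $\mathcal A=\{\Phi\}$ and $r_\Phi=K\Gamma_\Phi$.

By Eq. 4, $\Gamma_\Phi(n)\ge\min\{1,np_2\}>0$, and $\Gamma_\Phi(n)/n$ is nonincreasing with limit zero. It remains to show that $\Gamma_\Phi(n)/\sqrt n$ is nondecreasing.

Let $m\le n$ and $\gamma=\sqrt{n/m}$. Given $b$, put $b_j'=b_j/\gamma$ if $b_j\ge\gamma$, and $b_j'=0$ otherwise. Since $\Phi(x)/x^2$ is nonincreasing, we have $\beta_\Phi(h/\gamma)\le\gamma\beta_\Phi(h)$, and $\beta_\Phi(h)\ge1/h$ for $h\ge1$. Hence $\beta_\Phi(b_j')\le\gamma\beta_\Phi(b_j)$ in all cases. So $G_\Phi(b',m)\le G_\Phi(b,n)/\gamma$, as required. ∎

### 6.2 Examples

Let $\Phi(x)=x^{1+\alpha}$ with $0<\alpha\le1$. Put $\kappa_\alpha=\sum_{j\ge2}p_j^{1/\alpha}$ and $\varepsilon_n=(\kappa_\alpha/n)^{\alpha/(1+\alpha)}$. The sum in Eq. 16 is at most $\kappa_\alpha\varepsilon^{-1/\alpha}$, with equality when $\varepsilon$ is below every positive $p_j$. Therefore
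$$\kappa_\alpha^{\alpha/(1+\alpha)}n^{1/(1+\alpha)}\le\Gamma_\Phi(n)\le2\kappa_\alpha^{\alpha/(1+\alpha)}n^{1/(1+\alpha)}.$$
The upper bound holds for all $n$. The lower bound holds once $\varepsilon_n$ is at most the smallest positive $p_j$. So $\kappa_\alpha$ takes the place of the number of arms in the rate of [10, 11].

Suppose $c_1<C_0<c_2=\dots=c_k$ and $\alpha=1$. Then $d=1$, $\omega=p_2$ and $\Gamma_\Phi^{(1)}=0$. Corollary 1 gives the two rates stated in the Introduction.

For $\Phi(x)=x\log_2(1+x)$, no moment above the first need exist. For fixed costs, $\Gamma_\Phi(n)\sim p_2n/\log_2n$ as $n\to\infty$. The upper bound follows by taking all levels with $p_j>0$ equal to $n/(\log n)^2$. The lower bound follows because either $b_2\ge n$ or $\beta_\Phi(b_2)\ge1/\log_2(1+n)$.

### 6.3 Bounded rewards

Outcomes in $[-1,1]$ satisfy the second moment condition, so the upper bound for $\alpha=1$ applies to them. It cannot be improved on this smaller class.

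**Proposition 1** *Let $\Phi(x)=x^2$. Over instances with outcomes in $[-1,1]$, every pathwise feasible policy has worst-case regret $r\ge\Gamma_\Phi(n)/33$ at horizon $n$.*

*Proof.* We have $r\ge r_0>0$. Put $\varepsilon=8r/n$, $I=\{j\ge2:p_j>4\varepsilon\}$ and $\Delta_j=\varepsilon/p_j<1/4$ for $j\in I$.

In $f^0$, let each $j\in I$ pay $\pm1$ with mean $-\Delta_j$, and let the other populations pay $0$. In $f^j$, change the mean of population $j$ to $\Delta_j$. As in Lemma 6,
$$\sum_{j\in I}\Delta_j\mathbb E^0T_j\le r,\qquad\Delta_j(np_j-\mathbb E^jT_j)\le r.$$
Thus $T_j/(np_j)\in[0,1]$ has mean at most $1/8$ under $f^0$ and at least $7/8$ under $f^j$.

By Pinsker's inequality, the Kullback–Leibler divergence between the two laws of the history is at least $9/8$. By the chain rule it equals
$$\Delta_j\log\frac{1+\Delta_j}{1-\Delta_j}\,\mathbb E^0T_j\le3\Delta_j^2\,\mathbb E^0T_j.$$
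Hence $\Delta_j\mathbb E^0T_j\ge3p_j/(8\varepsilon)$, and so $\sum_{j\in I}p_j/(4\varepsilon)\le r$. Evaluating Eq. 16 at $4\varepsilon$ gives $\Gamma_\Phi(n)\le33r$. ∎

## 7 Conclusion

The restarted Barrier Block Policy has the guarantee of the main theorem of [3], holds the budget on every sample path for arbitrary real costs, and comes with a finite-time bound. At a given horizon, Barrier Block Policies match every pathwise feasible policy on all moment classes at once, up to an absolute constant. When the budget holds only in expectation, one initial coin toss between two such policies is optimal in the same sense.

We have not optimized the constants. We also leave open for which costs a consistent policy can attain the smaller rates of Theorem 3.
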